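# Sliced Support Pursuit and the Optimal Convergence Rate under a Stable Restricted Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shang et al. proved that stochastic recursive gradient support pursuit converges linearly when the loss has a Stable Restricted Hessian (SRH) with constant $\mu<\sqrt2$. This condition bounds a ratio of curvatures at each sparse point separately, so the usual restricted condition number may be infinite. We prove linear convergence for every $\mu$ and determine the optimal rate up to logarithmic factors. Our method, sliced support pursuit, halves its bound on the distance to an $s$-sparse target in $O(\mu^{3/4}\log\mu)$ rounds of support selection, with one hard thresholding operation, until it reaches the statistical error. It needs SRH only at order $O(s\mu\log^4\mu)$. Conversely, every working-set method needs $\Omega(\mu^{3/4})$ rounds and order $\Omega(s\mu)$. Thus SRH permits acceleration, but not the familiar square-root acceleration.

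**Keywords:** sparse optimization; support pursuit; stable restricted Hessian; acceleration; lower bounds

## 1. Introduction

Many estimation problems ask for an $s$-sparse vector at which a loss $F:\mathbb R^d\to\mathbb R$ is small. Support pursuit methods alternate between two steps. They optimize over a small working set of coordinates, and they use full gradients to choose the next working set. We call one alternation a *round*, and we ask how many rounds are needed.

### 1.1. Support Pursuit and Hard Thresholding Methods

Bahmani et al. [2] extended CoSaMP [3] to general losses. They introduced SRH and proved linear convergence for $\mu_{4s}\le(1+\sqrt3)/2$. Shang et al. [1, Theorem 2] allowed $\mu_{4s}<\sqrt2$ and a sub-solver with relative error $c_1$. Their contraction factor is $(1+c_1)(\mu_{4s}^2-1)+2c_1$. For least squares, Zhao and Luo [4] reached $\delta_{4s}<0.5102$, which corresponds to $\mu_{4s}$ of about $3.08$.

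Large condition numbers have been treated under a stronger hypothesis, namely a bound $\kappa$ on the ratio of *global* restricted smoothness and strong convexity constants. Supports of size $O(\kappa^2s)$ then suffice [5], and even $O(\kappa s)$ [6,7]. Conditional hardness of a sublinear power of $\kappa$ is shown in [8]. For least squares, an accelerated homotopy method has a rate governed by $\sqrt\kappa$ [9]. These results do not cover SRH. For example, $\|x\|^2+\|x\|^4$ has $\mu=3$ and $\kappa=\infty$.

### 1.2. Our Contributions

1. We prove linear convergence for every SRH constant, with $O(\mu^{3/4}\log\mu)$ rounds per halving. The rate involves no global curvature constant (Theorem 2).
2. We give a selection rule under which all the rounds of one halving together add only $O(s\mu\log^4\mu)$ coordinates.
3. We show that both quantities are optimal up to logarithmic factors, even among randomized methods (Theorem 3).

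Our method solves its restricted convex subproblems exactly, as in [2], and its absolute constants are large. For completeness, Proposition 1 treats the setting of [1] itself, with order $4s$ and an inexact sub-solver.

Section 2 gives the background, Section 3 the method, and Section 4 the results. Section 5 concludes, and the appendices contain the proofs.

## 2. Related Work

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|v\|_{(K)}$ for the norm of the $K$ entries of $v$ of largest magnitude. The vectors supported on $T$ form $\mathbb R^T$, and $v|_T$ is the projection onto this space. The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude. The target $x^*$ is any $s$-sparse vector, $S=\operatorname{supp}(x^*)$, and $D(T)=\|x^*|_{T^c}\|$. We assume $d\ge2$ and set $0/0=0$. Implied constants are absolute.

### 2.2. Stable Restricted Hessians

**Definition 1** ([2]). Let $F$ be $C^2$. For $k$-sparse $u$, let $A_k(u)$ and $B_k(u)$ be the supremum and infimum of $v^T\nabla^2F(u)v$ over unit vectors $v$ with $|\operatorname{supp}u\cup\operatorname{supp}v|\le k$. Then $F$ has *$\mu$-SRH of order $k$* if $A_k(u)\le\mu B_k(u)$ for all such $u$. As in [1,2], we also assume throughout that $B_k\ge\epsilon$ for some $\epsilon>0$.

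Call a function *$\kappa$-pinched* if its restriction to each $\mathbb R^U$, $|U|\le k$, has at every point a positive definite Hessian of condition number at most $\kappa$. SRH implies that $F$ is $\mu$-pinched. Positive combinations of $\kappa$-pinched functions are $\kappa$-pinched. Without sparsity, such functions occur as potentials of quasiconformal maps [10].

### 2.3. Working-Set Methods

A *working-set method* chooses sets $T_1,T_2,\dots$ adaptively, and possibly at random, with sizes bounded independently of $d$. In round $i$ it may learn $F$ and the full gradient $\nabla F$ at all points of $\mathbb R^{T_i}$. Its output after $t$ rounds lies in $\mathbb R^{T_{t+1}}$. Examples are gradient support pursuit, iterative hard thresholding, and the method below.

We use several earlier ideas. Orthogonal gradients obtained by subspace minimization, and hard functions that reveal one coordinate at a time, go back to Nemirovski and Yudin [11]; see also [12,13]. Thresholding accumulated gradients appears in dual averaging [14] and in sparsification with memory [15].

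## 3. Our Sliced Support Pursuit Method

By increasing $\mu$ if necessary, we assume that it exceeds a large absolute constant $\mu_0$. With a large absolute constant $C_1$, set
$$N=\lceil\mu^{3/4}\rceil,\quad M=1+\lceil192\sqrt{\mu/N}\rceil,\quad H=M^2,\quad \mu'=32HN=\Theta(\mu),$$
$$m=2\lceil55\mu'^{1/4}\rceil,\quad J=1+\lceil\log_2m\rceil,\quad P=\lceil C_1\mu^{1/4}\rceil,\quad \theta=\frac{\mu^{1/4}}{\sqrt s\log\mu},$$
$$\mathcal N=N+1024PJ(m^2+1),\quad K=\lceil(\mathcal N/\theta)^2\rceil+2s+3,\quad k=2K.$$
Then $\mathcal N=O(\mu^{3/4}\log\mu)$ and $k=O(s\mu\log^4\mu)$.

**Selection.** Each coordinate $j$ has a score $c_j$. In a round with working set $T$, some vectors $g$ are *submitted*. For each one, put $G=\|g|_{T^c}\|_{(K)}$ and add $|g_j|/G$ to $c_j$ for all $j\notin T$. The next working set is
$$T^+=T\cup\{j:c_j\ge\theta\}.$$
We write $\gamma=g|_{T^+\setminus T}$.

**The sub-solver.** The sub-solver decreases a function $f$ by repeating *cycles*. Its state consists of $\bar x\in\mathbb R^T$, independent vectors $u_1,u_2\in\mathbb R^T$, and $\Delta>0$, with
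$$f(\bar x+u_i)\le f(\bar x)+\Delta\qquad(i=1,2).\tag{1}$$
The *area* $A$ of the pair $u_1,u_2$ is that of the parallelogram they span. Let $W$ be the smaller singular value of the matrix $[u_1\ u_2]$, and let $\pi$ be its pseudo-inverse. Put $\eta=\Delta/8$ and $o=(\frac14,\frac14)$. Let $\Xi$ be a set of $1024$ equally spaced unit vectors in $\mathbb R^2$.

A cycle starts with $w=0$ and has up to $J$ *phases*, each of $m^2+1$ rounds. In each round, for every $\xi\in\Xi$, define the tilt
$$a(z)=\eta\big(\langle\xi,\pi z\rangle+\langle w,z\rangle/W\big).$$
For integers $|i|\le2m$, minimize over a slice:
$$y_i=\arg\min\Big\{f(x)-a(x-\bar x):\ x\in\mathbb R^T,\ \langle\xi^\perp,\pi(x-\bar x)-o\rangle=\frac i{8m}\Big\}.$$
The Lagrange multipliers $\lambda_i$ satisfy
$$\nabla f(y_i)|_T=\pi^T(\eta\xi+\lambda_i\xi^\perp)+\eta w/W.\tag{2}$$
The cycle ends at once if some minimizer $y$ triggers one of two exits.

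- *Descent*, if $f(y)\le f(\bar x)-\Delta$. Move $\bar x$ toward $y$ until $f$ has dropped by exactly $\Delta$. Among the three vectors from the new $\bar x$ to the old points $\bar x,\bar x+u_1,\bar x+u_2$, keep a pair of largest area. Double $\Delta$.
- *Growth*, if $a(y-\bar x)\ge2\Delta$. Put $u_3=\Delta(y-\bar x)/(2a(y-\bar x))$, and keep a pair of largest area among $u_1,u_2,u_3$.

Otherwise, for each $\xi$, submit the mean $g$ of $\nabla f(y_i)$ over $|i|<m$. Record the corresponding mean $p$ of $\eta\xi+\lambda_i\xi^\perp$.

At the end of a phase, update $w$ as follows.

1. For each $\xi$, take the half $\mathcal T$ of the rounds $t\le m^2$ with the smallest $\|\gamma_t\|$. Let $\bar G$ be a median of $G_t$ over $\mathcal T$.
2. Set $\omega_t=1$ if $G_t\le\bar G$, and $\omega_t=\bar G/G_t$ otherwise. Let $(p^\xi,\gamma^\xi)$ be the $\omega$-weighted mean of $(p_t,\gamma_t)$ over $\mathcal T$.
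3. Take a convex combination of these pairs of the form $(0,\bar\gamma)$, and set $w=-\bar\gamma/\|\bar\gamma\|$.

If all $J$ phases finish, the cycle *stalls*, and we halve $u_1,u_2,\Delta$. Note that $w$ is always supported on coordinates added during the current cycle.

**Algorithm 1: one epoch of Sliced Support Pursuit (SSP).**

*Input:* an $s$-sparse $x_0$ and a radius $R>0$.

1. Set all scores to zero, $T=\operatorname{supp}(x_0)\cup\{1,2\}$, and $r=R/(32\sqrt\mu)$. Define $\tilde F(x)=\frac14\sum_{i\le2,\pm}F(x\pm re_i)$.
2. For $j=1,\dots,N$, minimize $\tilde F$ over $\mathbb R^T$ to get $x_j$, and submit $g_j=\nabla\tilde F(x_j)$. Put $n_j=g_j/G_j$.
3. With $\psi(t)=\log(1+e^t)$, define
$$\Lambda=\max_{i\le2,\pm}F(x_N\pm re_i)-F(x_N)+R\min_jG_j>0,$$
$$Q(x)=\frac{\|x-x_0\|^2}{R^2}+\frac1{NR}\sum_{j=1}^N\sqrt{R^2+N\langle n_j,x\rangle^2},$$
$$V=\Lambda\,\psi\big(H(Q-5)\big),\qquad f=F+V.$$
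4. Run $P$ cycles on $f$, starting from $\bar x=x_N$, $u_i=re_i$, and $\Delta_0=\Lambda+\max\{V(x_N),V(x_N+u_1),V(x_N+u_2)\}$.
5. Let $b$ minimize $f$ over $\mathbb R^T$.

*Output:* $\mathcal H_s(b)$ if $\|\mathcal H_s(b)-x_0\|\le3R/2$, and $x_0$ otherwise.

SSP obtains $\hat x^{t+1}$ by running one epoch with input $(\hat x^t,2^{-t}R_0)$.

## 4. Convergence Analysis

### 4.1. Convergence Property of Our Sub-solver

The first lemma replaces the smoothness inequality, which SRH does not provide.

**Lemma 1.** *Let $f$ be $\kappa$-pinched. Work in one space $\mathbb R^U$ with $|U|\le k$.*

*(a) If $\|u\|\ge\sqrt\kappa\|v\|$, then $f(y+v)+f(y-v)\le f(y+u)+f(y-u)$.*

*(b) If $f\ge0$, then*
$$\langle\nabla f(y),y-z\rangle\ge\tfrac23f(y)-2f(z)+\frac{\|\nabla f(y)|_U\|\,\|y-z\|}{3\sqrt\kappa}.$$

*(c) Suppose $f\ge0$, and $f\le f_0$ at both ends of a segment of length $2L$. For every integer $1\le M\le\sqrt\kappa$, we have $f\le2^{M^2}f_0$ on the ball of radius $LM/(4\sqrt\kappa)$ about its midpoint.*

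The *loss* of a submitted vector is $G^{-1}\sum_{j\notin T^+}|g_jx^*_j|$. It measures the information about $x^*$ that selection discards.

**Lemma 2.** *Throughout an epoch, $|T\cup S|\le K$. From any time at which the working set is $T$, the total loss in the rest of the epoch is at most $\theta\sqrt s\,D(T)$.*

Call a cycle *clean* if $D(T)$ remains at least half its initial value $D_0$, and the total loss in the cycle is at most $D_0$.

**Theorem 1.** *Let $f$ be $\mu'$-pinched.*

*(a) Each cycle is well defined and preserves (1). A descent, a growth and a stall multiply the area by at least $1/3$, $2$ and $1/4$, respectively.*

*(b) Suppose $f\ge0$ on every $\mathbb R^U$ with $S\subseteq U$ and $|U|\le k$, and $f(\bar x)\ge100f(x^*)$. If a clean cycle stalls, then $f(\bar x)<50\Delta$, with $\Delta$ taken before halving.*

### 4.2. Convergence Property of SSP

**Theorem 2.** *Let $F$ have $\mu$-SRH of the order $k=O(s\mu\log^4\mu)$ defined in Section 3, with $B_k\ge\epsilon$. Let $\hat x^0$ be $s$-sparse and $R_0\ge\|\hat x^0-x^*\|$. Then, for all $t$,*
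$$\|\hat x^t-x^*\|\le\max\Big\{2^{-t}R_0,\ \frac{192}{\epsilon}\|\nabla F(x^*)\|_{(k)}\Big\}.$$
*Each epoch uses $O(\mu^{3/4}\log\mu)$ rounds and one hard thresholding operation.*

SSP is deterministic and does not use $\epsilon$. A round combines $O(\mu^{1/4})$ gradients into at most $1024$ averages. For a loss $\sum_i\ell_i(\langle a_i,x\rangle)$, each average of gradients of $F$ needs only one product with the full transposed design matrix.

**Theorem 3.** *Let $\mu\ge\mu_0$ and $0<\alpha<1/2$. In each case below, for every working-set method and all sufficiently large $d$, there is a smooth convex $F$ with $\mu$-SRH of order $k$ and an $s$-sparse minimizer $x^*$ such that the output after $t$ rounds has error greater than $\alpha\|x^*\|$ with probability at least $1/2$.*

*(a) The order $k$ is arbitrary, $s=s(\mu,\alpha)$ is suitably chosen, and*
$$t\le c\,\mu^{3/4}\Big(1+\frac{\log(1/\alpha)}{\log\mu}\Big),$$
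*where $c>0$ is absolute.*

*(b) The number $t$ is arbitrary and $k\le(\mu/4-1)s$.*

Part (b), which follows from an elementary quadratic example, explains why Theorem 2 cannot keep the order $4s$. At that order, the least-squares argument of [4] carries over to SRH and gives the following complement.

**Proposition 1.** *Let $F$ have $\mu$-SRH of order $4s$, with $\mu\le3$. Given an $s$-sparse $x$, let $T$ consist of its support and the positions of the $2s$ largest entries of $\nabla F(x)$. Let $\hat b$ minimize $F$ on $\mathbb R^T$, and let $b\in\mathbb R^T$ satisfy $\|b-\hat b\|\le c_1\|x-\hat b\|$ with $c_1<1$. Then*
$$\|\mathcal H_s(b)-x^*\|\le\rho\|x-x^*\|+O\big(\|\nabla F(x^*)\|_{(3s)}/\epsilon\big),$$
*where, with $\delta=\frac{\mu-1}{\mu+1}$ and $\phi=\frac{1+\sqrt5}2$,*
$$\rho^2=2\delta^2+\phi^2\Big(c_1+(1+c_1)\frac{\sqrt2\,\delta^2}{\sqrt{1-\delta^2}}\Big)^2.$$
*In particular, $\rho<1$ whenever $c_1\le0.02$.*

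## 5. Conclusions and Future Work

Under SRH, the optimal number of rounds per halving is $\mu^{3/4}$ and the necessary order is $s\mu$, both up to logarithmic factors. One method attains both. It remains open to remove the logarithms, and to bound the total cost when the slice problems are solved by a stochastic method.

## Appendix A. Proofs for Section 4.1

**Proof of Lemma 1.** (a) Put $\Gamma(\alpha,\beta)=f(y-u+\alpha(u+v)+\beta(u-v))$. Its mixed derivative is $u^T\nabla^2f\,u-v^T\nabla^2f\,v\ge0$. Integrate over $[0,1]^2$.

(b) Let $g=\nabla f(y)|_U$ and $u=(y-z)/4$. Let $v$ point along $g$ and have length $\|u\|/\sqrt\kappa$. Part (a), nonnegativity and convexity give
$$f(z+u+v)\le f(z)+f(z+2u)\le\tfrac32f(z)+\tfrac12f(y).$$
The left side is at least $f(y)-\frac34\langle g,y-z\rangle+\langle g,v\rangle$. Rearranging gives the claim.

(c) Write the segment as $[p-Mu,p+Mu]$ and a point of the ball as $p+M^2v/2$. Then $\|u\|\ge2\sqrt\kappa\|v\|$. For integers $|i|\le M$ and $0\le j\le M^2$, set
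$$X_j(i)=p+iu+\tfrac j2(1-i^2/M^2)v.$$
We show by induction that $f(X_j(i))\le2^jf_0$. This is clear if $j=0$ or $|i|=M$.

Let $|i|<M$ and $j<M^2$. The half-difference of $X_j(i\pm1)$ is $u-(ij/M^2)v$, which has norm at least $\sqrt\kappa\|v\|$. The point $X_{j+1}(i)$ differs from their midpoint by $\tau v$, where
$$\tau=\tfrac12(1-i^2/M^2)+\tfrac{j}{2M^2}\in[0,1].$$
Part (a) and nonnegativity complete the induction. Take $i=0$ and $j=M^2$. ∎

**Proof of Lemma 2.** There are at most $\mathcal N$ submissions, so $\|c\|_{(K)}\le\mathcal N$. Since $K>(\mathcal N/\theta)^2+1$, at most $(\mathcal N/\theta)^2$ scores reach $\theta$. This proves the size bound.

Coordinate $j$ contributes to a loss only while its updated score is below $\theta$. Its total contribution is therefore at most $\theta|x^*_j|$. Sum over $j\in S\setminus T$ and apply Cauchy–Schwarz. ∎

**Proof of Theorem 1.** Fix a phase and a direction $\xi$. Write $\varphi(x)=f(x)-f(\bar x)-a(x-\bar x)$. Let $\Phi_t(\tau)$ be the minimum of $\varphi$ in round $t$ on the slice with right-hand side $\tau$. This function is convex in $\tau$.

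For $|\tau|\le1/4$, the point $o+\tau\xi^\perp$ lies in the standard triangle. Since $w\perp u_1,u_2$, condition (1) gives
$$\Phi_t(\tau)\le\Delta+\eta\le2\Delta\qquad(|\tau|\le1/4).$$

*Step 1: the three outcomes.* After a descent, the values at the three old vertices exceed the new $f(\bar x)$ by at most $2\Delta$, so (1) holds. The old bivector $u_1\wedge u_2$ is a signed sum of the three candidate bivectors. Hence the new area is at least $A/3$. After a stall, (1) follows from convexity, and the area is $A/4$.

At a growth exit, $f(y)-f(\bar x)\le2\Delta+a(y-\bar x)\le2a(y-\bar x)$. By convexity, $u_3$ satisfies (1). Let $v$ be the component of $u_3$ orthogonal to $u_1,u_2$. From $a(u_3)=\Delta/2$ we get $\|\pi u_3\|+\|v\|/W\ge4$. Therefore
$$\|u_1\wedge u_3\|^2+\|u_2\wedge u_3\|^2\ge A^2\big(\|\pi u_3\|^2+\|v\|^2/W^2\big)\ge8A^2,$$
and the area at least doubles.

*Step 2: the update of $w$ exists.* Suppose the phase has no exit, and let $h=1/(8m)$. Then $-3\Delta\le\Phi_t(ih)\le2\Delta$ for $|i|\le2m$. The multiplier $\lambda_i$ is a subgradient of $\Phi_t$ at $ih$, so
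$$|\lambda_i|\le40\Delta=320\eta\qquad(|i|\le m).\tag{3}$$
Thus $p^\xi=\eta\xi+\lambda\xi^\perp$ with $|\lambda|\le320\eta$. Every unit vector $z\in\mathbb R^2$ makes an angle less than $\arctan(1/320)$ with some $\xi\in\Xi$, and then $\langle z,p^\xi\rangle>0$. By separation, $0$ lies in the convex hull of the $p^\xi$. This proves (a).

*Step 3: $\bar\gamma$ is short.* Let $v$ point along $\gamma_t$ and have length $hW/\sqrt{\mu'}$. For $|i|<m$, let $z$ be the midpoint of $y_{i\pm1}$. These two points are at distance at least $2hW$. The point $z-v$ is feasible for slice $i$ in the next round. Since $z$ lies in slice $i$, convexity and (2) give
$$\varphi(z+v)\ge\Phi_t(ih)+\langle\nabla f(y_i),v\rangle.$$
Lemma 1(a), applied to $\varphi$, now yields
$$\langle\nabla f(y_i),v\rangle\le\big[\Phi_t(ih)-\Phi_{t+1}(ih)\big]+\big[\Phi_t(ih+h)+\Phi_t(ih-h)-2\Phi_t(ih)\big].$$
Average over $|i|<m$. The second bracket telescopes, and by (3) its mean is at most $80\Delta h/m=10\Delta/m^2$. Next sum over $t\le m^2$. The first bracket contributes at most $5\Delta$. We obtain
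$$\sum_{t\le m^2}\|\gamma_t\|\le120\,m\sqrt{\mu'}\,\Delta/W.$$
Hence $\|\gamma_t\|\le240\sqrt{\mu'}\Delta/(mW)$ for $t\in\mathcal T$. These vectors have disjoint supports, and $\sum\omega_t\ge m^2/4$. It follows that
$$\|\gamma^\xi\|\le\frac{680\sqrt{\mu'}\Delta}{m^2W}\le\frac{\eta}{2W},\qquad\text{so}\qquad\|\bar\gamma\|\le\frac\eta{2W}.\tag{4}$$

*Step 4: the overlap with $x^*$ doubles.* Suppose, contrary to (b), that a clean cycle stalls with $f(\bar x)\ge50\Delta$. For $|i|<m$, equations (2) and (3) give
$$\langle\nabla f(y_i),y_i-\bar x\rangle\le2\Delta+40\Delta\big(\tfrac18+\|o\|\big)\le22\Delta.$$
Also $f(y_i)>f(\bar x)-\Delta$, so $\frac23f(y_i)-2f(x^*)>22\Delta$.

Apply Lemma 1(b) with $z=x^*$, on the union of $T\cup S$ and the $K$ coordinates defining $G_t$. Use $\|y_i-x^*\|\ge D_0/2$ and average over $i$. This gives
$$\langle g_t,\bar x-x^*\rangle>\frac{G_tD_0}{6\sqrt{\mu'}}.$$
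Let $\ell_t$ be the loss of $g_t$. Splitting $g_t$ over $T$, $T^+\setminus T$ and $(T^+)^c$, we get
$$\langle p_t,\pi(\bar x-x^*)\rangle-\frac\eta W\langle w,x^*\rangle-\langle\gamma_t,x^*\rangle>G_t\Big(\frac{D_0}{6\sqrt{\mu'}}-\ell_t\Big).$$
We have $\omega_tG_t\le\bar G$, with equality for at least $m^2/4$ indices, and $\sum\ell_t\le D_0$. The weighted sum of the right sides is therefore at least
$$\bar GD_0\Big(\frac{m^2}{24\sqrt{\mu'}}-1\Big)\ge\bar GD_0\ge\frac{D_0}m\Big\|\sum_{t\in\mathcal T}\omega_t\gamma_t\Big\|.$$
The last step uses $\|\gamma_t\|\le G_t$ and disjointness of supports.

Divide by $\sum\omega_t$, and take the convex combination that cancels the $p^\xi$:
$$-\langle\bar\gamma,x^*\rangle>\frac\eta W\langle w,x^*\rangle+\frac{D_0}m\|\bar\gamma\|.$$
By induction, $\langle w,x^*\rangle\ge0$ and $\bar\gamma\ne0$. By (4), the updated vector $w^+$ satisfies
$$\langle w^+,x^*\rangle>2\langle w,x^*\rangle+D_0/m.$$
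After $J$ phases, $\langle w,x^*\rangle>D_0$. This is impossible, because $w$ is a unit vector supported outside the working set at the start of the cycle. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Put $\zeta=\|\nabla F(x^*)\|_{(k)}$. We claim that in one epoch,
$$\|x_0-x^*\|\le R\ \text{ and }\ R\ge48\zeta/\epsilon\quad\Longrightarrow\quad\|b-x^*\|\le R/4.\tag{5}$$
Assume the hypotheses of (5), and suppose that $\|b-x^*\|>R/4$.

Add a constant to $F$ so that $F(x^*)=\nu:=\zeta^2/(2\epsilon)$. This does not affect the algorithm. On every $\mathbb R^U$ with $S\subseteq U$ and $|U|\le k$,
$$F(y)\ge\tfrac\epsilon2\big(\|y-x^*\|-\zeta/\epsilon\big)^2\ge0,\qquad F(y)>121\nu\ \text{ if }\|y-x^*\|>R/4.\tag{6}$$

*Step 1: the penalty.* On any set of at most $k=2K$ coordinates, $\|n_j\|^2\le2$. On such a set,
$$2I\preceq R^2\nabla^2Q\preceq(2+2N)I,\qquad R^2\|\nabla Q\|^2\le12NQ.$$
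Moreover,
$$\nabla^2V=\Lambda H\psi'\big[\nabla^2Q+H(1-\psi')\nabla Q\nabla Q^T\big],\qquad(1-\psi')Q\le5.$$
Hence $V$ and $f$ are $\mu'$-pinched.

Each $g_j$ vanishes on its working set, and the sets of newly added coordinates are disjoint. By Cauchy–Schwarz and Lemma 2,
$$\sum_j|\langle n_j,x^*\rangle|\le(\sqrt N+\theta\sqrt s)R\le2\sqrt NR.$$
Thus $Q(x^*)\le4$ and $f(x^*)\le\nu+\Lambda e^{-H}$.

*Step 2: a distant point cannot have a very small value.* We show that
$$f(b)\ge\Lambda2^{-H}/\sqrt N.\tag{7}$$
If $Q(b)>6$, then $V(b)\ge\Lambda$, and (7) holds. Otherwise the midpoint $p$ of $b$ and $x^*$ has $Q(p)\le5$. Some $j$ then satisfies $|\langle n_j,p\rangle|\le5R/\sqrt N$.

Let $v=\mathcal H_K(n_j)$ and $q=p+6Rv/\sqrt N$. Work on $T\cup S\cup\operatorname{supp}v$, where $T$ is the final working set. By Lemma 1(c), $F\le2^HF(b)$ within distance $RM/(32\sqrt\mu)$ of $p$. This radius is at least $6R/\sqrt N+r$. Consequently,
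$$2^HF(b)\ge\tilde F(q)\ge\tilde F(x_j)+\langle g_j,q\rangle\ge\tilde F(x_N)+G_jR/\sqrt N.$$
Since $\Lambda\le4\tilde F(x_N)+RG_j$ and $N\ge16$, this proves (7).

For $\mu\ge\mu_0$, inequalities (6) and (7) give $f(b)\ge100f(x^*)$. Every center $\bar x$ has $f(\bar x)\ge f(b)$, so Theorem 1(b) applies throughout the epoch.

*Step 3: few cycles fail to be clean.* The gradient $g=\nabla f(b)$ vanishes on the final $T$. By Lemma 1(b) on $U=T\cup S$,
$$\|g|_U\|D(T)\ge\langle g,b-x^*\rangle>\|g|_U\|\frac{R}{12\sqrt{\mu'}}.$$
So $D(T)$ stays in $(R/(12\sqrt{\mu'}),R]$ and meets only $O(\log\mu)$ dyadic intervals. By Lemma 2, at most $2\theta\sqrt s$ cycles starting in a given interval have loss above their $D_0$. At most one cycle leaves each interval. The number $E$ of cycles that are not clean therefore satisfies
$$E=O\big((1+\theta\sqrt s)\log\mu\big)=O(\mu^{1/4}).$$

*Step 4: the initial state.* First, $\|x_N-x^*\|\le7\sqrt\mu R$. Otherwise (6) and Lemma 1(b) give, at each of the four points $y=x_N\pm re_i$,
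$$\langle\nabla F(y),x_N-x_0\rangle\ge\langle\nabla F(y),y-x^*\rangle-2R\|\nabla F(y)|_U\|>0.$$
This contradicts $\langle g_N,x_N-x_0\rangle=0$. It follows that $\Delta_0\le\mu^{O(1)}\Lambda$.

Next, let $z$ lie on $[x^*,b]$ at distance $R/32=\sqrt\mu\,r$ from $x^*$. Lemma 1(a) and (6) give
$$\tilde F(z)\le\nu+F(b)/8\le f(x_N)/4.$$
For every $j$,
$$F(x_N)\le\tilde F(x_N)\le\tilde F(x_j)\le\tilde F(z)+\langle g_j,x_0-z\rangle\le f(x_N)/4+2RG_j.$$
Minimizing over $j$ and adding $V(x_N)$ gives $f(x_N)\le3\Delta_0$. By (7), $\log(\Delta_0/f(b))=O(\mu^{1/4})$.

*Step 5: counting cycles.* Let
$$\Psi=\max\{0,\log_2(f(\bar x)/(100\Delta))\}.$$
It is zero initially and after every clean stall. Other stalls increase it by at most one, and no other cycle increases it. In particular, $\Psi\le E$.

A descent with $f(\bar x)\ge200\Delta$ decreases $\Psi$ by at least one, so there are at most $E$ such descents. Every other descent multiplies $f(\bar x)$ by at most $199/200$. Hence there are $O(\mu^{1/4})$ descents.

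The final $\Delta$ is at least $2^{-E}f(b)/100$. The number of stalls exceeds the number of descents by $\log_2(\Delta_0/\Delta)$, so it is also $O(\mu^{1/4})$.

A descent requires $\Delta\le f(\bar x)$, so $\Delta\le6\Delta_0$ at all times. By (1), $V\le f\le9\Delta_0$ at all vertices. This bounds $Q$ there by $\mu^{O(1)}$, and the area by $\mu^{O(1)}R^2$. The initial area is $r^2$. By Theorem 1(a), there are $O(\mu^{1/4})$ growth cycles.

None of these implied constants depends on $C_1$. For large $C_1$, the total is less than $P$, a contradiction. This proves (5).

*Step 6: conclusion.* We have $\|\mathcal H_s(b)-x^*\|\le2\|b-x^*\|$. So, while $R_t=2^{-t}R_0\ge48\zeta/\epsilon$, the new point is accepted and has error at most $R_{t+1}$. From the first $t$ with $R_t<48\zeta/\epsilon$, the acceptance test limits all further movement to $3R_t$. The error then remains at most $4R_t\le192\zeta/\epsilon$. An epoch has at most $\mathcal N+1$ rounds. ∎

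**Proof of Proposition 1.** Put $\zeta=\|\nabla F(x^*)\|_{(4s)}$, which is at most $2\|\nabla F(x^*)\|_{(3s)}$. Let $U\supseteq S\cup\operatorname{supp}y$ with $|U|\le4s$. Integrating the Hessian gives, for some $\sigma\ge\epsilon$,
$$\nabla F(y)|_U=\sigma(y-x^*+v),\qquad\|v\|\le\delta\|y-x^*\|+\zeta/\epsilon.$$
Take $y=x$. Let $Z$ be the $2s$ selected positions and $X=\operatorname{supp}(x-x^*)$. The gradient has no larger norm on $X\setminus Z$ than on $Z\setminus X$. Hence
$$D(T)\le\|v|_{X\setminus Z}\|+\|v|_{Z\setminus X}\|\le\sqrt2\,(\delta\|x-x^*\|+\zeta/\epsilon).$$
Take $y=\hat b$, and put $e=\|\hat b-x^*|_T\|$. Then $e\le\delta\sqrt{e^2+D(T)^2}+\zeta/\epsilon$, so
$$e\le\frac{\delta D(T)}{\sqrt{1-\delta^2}}+\frac{\zeta}{\epsilon(1-\delta)}.$$
Also $\|b-x^*|_T\|\le e+c_1(\|x-x^*\|+e)$. For every $s$-sparse $z$, $\|\mathcal H_s(b)-z\|\le\phi\|b-z\|$ by [4, Lemma 2.2]. Apply this with $z=x^*|_T$, and combine it with the orthogonal error $D(T)$. ∎

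## Appendix C. Proof of Theorem 3

**Part (a).** Here pinching refers to the full Hessian on $\mathbb R^d$. Fix a large integer $B$, and in this appendix put $n=B^2$ and $N=B^3$. We construct an $O(n^2)$-pinched function that reveals $N$ coordinates one at a time.

*Step 1: two smooth maxima.* For $v\in\mathbb R^n$ and $\eta>0$, let
$$\mathsf S(v,\eta)=\mathbb E\max_j(v_j+\eta Z_j),$$
where the $Z_j$ are independent and have a fixed smooth density supported in $[0,1]$. This function is smooth, convex, nondecreasing and $O(1)$-Lipschitz. It lies between $\max v$ and $\max v+\eta$. It is locally independent of $v_j$ when $v_j<\max v-\eta$.

The derivative $\partial_j\mathsf S$ is the probability that $j$ attains the maximum. So the Hessian in $v$ is a graph Laplacian with diagonal $O(1/\eta)$, and it has no edge $ij$ with $|v_i-v_j|>\eta$. By homogeneity, the full Hessian form in direction $(\dot v,\dot\eta)$ is this Laplacian form at $\dot v-v\dot\eta/\eta$. It is therefore
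$$O\big((\|\dot v\|^2+n\dot\eta^2)/\eta\big).\tag{8}$$

For $a>0$ and $b\ge0$, let $\mathsf m(a,b)=\mathbb E\max(a,Yb)$, where $Y$ has mean one and a fixed smooth density supported in $[\frac12,\frac32]$. This function is smooth, convex and homogeneous, with $\max(a,b)\le\mathsf m\le a+b$. It equals $a$ when $a\ge2b$, and $b$ when $b\ge2a$. Its partial derivatives lie in $[0,1]$ and sum to at least one. Its Hessian is $O(1/(a+b))$.

*Step 2: one block.* Divide the first $N$ coordinates into $B$ consecutive blocks of size $n$. Let $x^\circ$ equal one on these coordinates and zero elsewhere. For block $h$, write $x=(y,z,u)$, where $y$ is block $h$, $z$ comprises the later blocks, and $u$ comprises all other coordinates. Define
$$v_j=2-\frac jn-10y_j,\qquad\eta=\frac12\sqrt{\frac1{n^2}+\frac{\|z\|^2}N},\qquad q_h=\frac{\|z\|^2}N+\frac{\|y\|^2+\|u-u^\circ\|^2}n,$$
$$f_h=\mathsf S(v,\eta)+\sqrt{B^{-2}+\|z\|^2/N}+q_h.$$

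There are two regions.

- If $\|z\|^2/N\le B^{-2}$, the square-root term has curvature $\Omega(B/N)=\Omega(1/n)$ in $z$. By (8), the eigenvalues of $\nabla^2f_h$ lie between $\Omega(1/n)$ and $O(n)$.
- Otherwise $\eta\ge1/(2B)$, and the eigenvalues lie between $\Omega(1/N)$ and $O(B)$.

Since $BN=n^2$, the function $f_h$ is $O(n^2)$-pinched.

We have $f_h\ge1-10\sqrt{q_h}+q_h\ge q_h/2-49$. Hence $\|\nabla f_h\|^2=O(1+\max(f_h,0))$. Direct substitution gives $f_h\le-2$ within distance $1/20$ of $x^\circ$.

Put $\beta=10B$ and $a_h=\psi(\beta f_h)/\beta$. Then
$$\nabla^2a_h=\psi'\big[\nabla^2f_h+\beta(1-\psi')\nabla f_h\nabla f_h^T\big].$$
The second term in the bracket has norm $O(B)$, so $a_h$ is also $O(n^2)$-pinched. Further, $\|\nabla a_h\|^2=O(1+a_h)$. Where $a_h\ge1/8$, we have $f_h\ge0$ and $\nabla^2a_h\succeq\Omega(1/N)I$.

*Step 3: joining the blocks.* Define
$$\Gamma_{B+1}=\frac{\|x-x^\circ\|^2}N,\qquad\Gamma_h=a_h+\mathsf m\Big(a_h,\ \frac14+\frac{\Gamma_{h+1}}{100}\Big)-\frac14.$$
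Then
$$a_h+\Gamma_{h+1}/100\le\Gamma_h\le2a_h+\Gamma_{h+1}/100.\tag{9}$$
Since $\|\nabla\Gamma_h\|\le2\|\nabla a_h\|+\|\nabla\Gamma_{h+1}\|/100$, downward induction gives $\|\nabla\Gamma_h\|^2=O(1+\Gamma_h)$, uniformly in $h$. By the chain rule,
$$\nabla^2\Gamma_h=(1+\partial_1\mathsf m)\nabla^2a_h+E_h+\tfrac1{100}\partial_2\mathsf m\,\nabla^2\Gamma_{h+1},$$
where $0\preceq E_h\preceq O(1)I$, and $E_h=0$ unless $a_h\ge1/8$. The first two terms together have condition number $O(n^2)$. Sums preserve a common bound on condition numbers, so $\Gamma_1$ is $O(n^2)$-pinched.

Say that a function is a *chain of length $L$* if, for all $0\le i<L$,
$$x_{i+1}=\dots=x_L=0\quad\Longrightarrow\quad\text{its partial derivatives }i+2,\dots,L\text{ vanish at }x.$$
We check that $\Gamma_1$ is a chain of length $N$. Take such an $x$, and let block $h$ contain coordinate $i+1$. Then $z=0$ and $y_n=0$, so $a_h\ge1+q_h$. Substitution gives
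$$a_{h+l}\le2q_h+5+l\le(5+l)a_h\quad(1\le l\le B-h),\qquad\Gamma_{B+1}\le2a_h.$$
By (9), $\Gamma_{h+1}\le13a_h$. Hence $\Gamma_h=2a_h-\frac14$ near $x$, and $\Gamma_1$ is locally a function of $f_1,\dots,f_h$.

In $f_h$, we have $\eta=1/(2n)$. The entries of $v$ beyond coordinate $i+1$ lie at least $1/n$ below the entry for that coordinate, so $\mathsf S$ ignores them. All other dependence on $x_{i+2},\dots,x_N$ is through their squares. This proves the chain property.

*Step 4: quadratic behavior near $x^\circ$ and at infinity.* Within distance $1/20$ of $x^\circ$,
$$\Gamma_1=100^{-B}\|x-x^\circ\|^2/N+\sum_h100^{1-h}a_h.$$
The sum and its first two derivatives are $O(ne^{-20B})$, which is negligible compared with $100^{-B}/N$. Remove the sum on the ball of radius $1/40$, using a smooth radial cutoff supported in the ball of radius $1/20$. This preserves pinching. It preserves the chain property because the ball does not meet $\{x_N=0\}$. We keep the name $\Gamma_1$.

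Choose an absolute $C\ge1$ with $\Gamma_1\le C(N+\|x\|^2)$, and put
$$F_1=\mathsf m\big(\Gamma_1+1000CN,\ 4C\|x\|^2\big).$$
This equals the first argument when $\|x\|^2\le100N$, and the second when $\|x\|^2\ge1001N$. In between, $q_1\ge100$ and $f_1\ge1$. Both arguments then have Hessian at least $\Omega(1/N)I$, while the extra chain-rule term is positive semidefinite and $O(1)$.

Thus $F_1$ is an $O(n^2)$-pinched chain of length $N$. It equals $\kappa\|x-x^\circ\|^2+\kappa_0$ within distance $1/40$ of $x^\circ$, for constants $\kappa>0$ and $\kappa_0$. It equals $4C\|x\|^2$ for $\|x\|\ge32\sqrt N$. It depends on the coordinates beyond $N$ only through their norm.

*Step 5: nesting.* Let $\rho=1/(2560\sqrt N)$, and let $\Pi$ shift coordinates cyclically to the left by $N$. Define $F_l=F_1$ outside the ball of radius $1/40$ about $x^\circ$. Inside the ball, define
$$F_l(x)=\kappa_0+\frac{\kappa\rho^2}{4C}F_{l-1}\big(\Pi(x-x^\circ)/\rho\big).$$
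The two formulas agree for $1/80\le\|x-x^\circ\|\le1/40$.

By induction, $F_l$ is a smooth chain of length $s=lN$ with the same pinching bound. It depends on later coordinates only through their norm. It is strongly convex, because its Hessian is positive definite and constant outside a compact set. Its minimizer $x^*$ equals $\rho^{j-1}$ on the $j$th group of $N$ coordinates, for $j\le l$, and is zero elsewhere. In particular, $\|x^*\|^2\le2N$.

*Step 6: hiding the coordinates.* Choose $B=\Theta(\mu^{1/4})$ so that $F_l$ is $\mu$-pinched. It then has $\mu$-SRH of every order, and $N=\Theta(\mu^{3/4})$. Let $l\ge1$ be the largest integer with $\rho^{l-1}>2\alpha$.

Place the chain on coordinates $\sigma(1),\dots,\sigma(s)$, where $\sigma$ is a uniformly random injection, and fix the random choices of the method. If $T_i$ avoids $\sigma(i),\dots,\sigma(s)$, then everything learned in round $i$ is determined by $\sigma(1),\dots,\sigma(i)$. Given these values, the remaining positions are uniform. So the probability that avoidance first fails at a given round tends to zero as $d\to\infty$.

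For large $d$ and $t\le lN/2$, the output therefore vanishes on chain coordinates $t+1,\dots,s$ with probability at least $1/2$. Its error is then at least
$$\rho^{l-1}\sqrt{N/2}>\alpha\|x^*\|.$$
By averaging, the same holds for some fixed $\sigma$. Finally, $l=\Omega(1+\log(1/\alpha)/\log\mu)$, which proves (a).

**Part (b).** For a uniformly random set $S$ of size $s$, take
$$F(x)=\frac{\|x\|^2}2-\frac{\langle\mathbf 1_S,x\rangle^2}{2s}+\frac{(\langle\mathbf 1,x\rangle-s)^2}{2(k+s)}.$$
This function is convex and is minimized at $\mathbf 1_S$. On any set $U\supseteq S$ of size $k+s$, the extreme eigenvalues of its Hessian are $1\pm\sqrt{k/(k+s)}$. Their ratio is at most $4(k+s)/s\le\mu$.

As long as the working sets avoid $S$, the information received is independent of $S$. For large $d$, all of $T_1,\dots,T_{t+1}$ avoid $S$ with probability at least $1/2$. The error is then at least $\|x^*\|$. ∎

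## References

1. Shang, F.; Wei, B.; Liu, Y.; Liu, H.; Wang, S.; Jiao, L. Stochastic recursive gradient support pursuit and its sparse representation applications. *Sensors* **2020**, *20*, 4902.
2. Bahmani, S.; Raj, B.; Boufounos, P.T. Greedy sparsity-constrained optimization. *J. Mach. Learn. Res.* **2013**, *14*, 807–841.
3. Needell, D.; Tropp, J.A. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* **2009**, *26*, 301–321.
4. Zhao, Y.-B.; Luo, Z.-Q. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.
5. Jain, P.; Tewari, A.; Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.
6. Liu, H.; Barber, R.F. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841.
7. Axiotis, K.; Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.
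8. Lin, H.; Mirrokni, V.; Woodruff, D.P. The condition-number barrier in sparse least squares. arXiv:2608.02588.
9. Lin, Q.; Xiao, L. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.* **2015**, *60*, 633–674.
10. Kovalev, L.V.; Maldonado, D. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.* **2005**, *49*, 1039–1060.
11. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
12. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **2015**, *31*, 1–14.
13. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
14. Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *J. Mach. Learn. Res.* **2010**, *11*, 2543–2596.
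15. Stich, S.U.; Cordonnier, J.-B.; Jaggi, M. Sparsified SGD with memory. In *Advances in Neural Information Processing Systems*, 2018.
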